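\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\begin{document}
\title{Expansion Consistency Forces the Two-Stage Majoritarian Rule, up to Local Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-stage majoritarian rule (TSMR) is expansion consistent: a candidate who wins among each of two sets of candidates also wins among their union. Yang asked whether TSMR can be run as cheaply as the classical parliamentary procedures. We show that it cannot, and that switching to another expansion consistent rule does not help. Fix an odd number $n\ge3$ of voters, and consider any anonymous, resolute, expansion consistent rule that follows the majority between two candidates. We prove that the rule has a hidden agenda. Once at most $12$ candidates are set aside, it differs from TSMR only through comparisons between candidates at most $20$ positions apart in that agenda. As a consequence, no such rule is Pareto efficient on $25$ or more candidates. Moreover, among any $21m$ candidates there are $m$ on which deterministic implementations of the rule need $\Theta(nm\log m)$ bits of communication and, if they use pairwise tallies and $n\ge5$, a vote on every pair.
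\end{abstract}

\section{Introduction}
A legislature rarely knows in advance which proposals will be on the table, so its decisions on different sets of proposals should fit together. A basic requirement of this kind is Sen's expansion consistency~\cite{Sen}: a proposal chosen from each of two sets is chosen from their union. The amendment and successive procedures violate it. Horan and Sprumont~\cite{HS} introduced the two-stage majoritarian rule (TSMR), which satisfies it. Given an agenda, TSMR discards every candidate who loses to an earlier one and elects the last survivor.

Yang~\cite{Yang} determined the complexity of many strategic problems for TSMR. That paper closes with a practical concern. The classical procedures handle $m$ candidates in $m-1$ simple rounds, and it was left open whether TSMR has a similarly cheap implementation. Behind this lies a larger question: is TSMR just one way of obtaining expansion consistency, so that a cheaper or better rule might replace it?

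This paper shows that there is essentially no other way. We assume an odd number $n\ge3$ of voters. A rule is \emph{admissible} if it is anonymous, resolute and expansion consistent, and follows the majority between two candidates. It is given no agenda, need not be neutral or monotone, and may use the full rankings of the participating candidates. Our main contributions are as follows.

\begin{enumerate}
\item[(1)] Every admissible rule is TSMR up to local exceptions (Theorem~\ref{main}). After removing at most $12$ candidates from the universe, we recover an agenda and a two-stage procedure whose first stage follows the agenda on all pairs at distance at least $6$. This procedure gives the winner of every election on the remaining candidates, unless its output is Pareto dominated by a candidate within distance $20$. In particular, the rule is exactly TSMR on every set of candidates that are pairwise more than $20$ positions apart (Corollary~\ref{spread}). The constants do not depend on $n$ or on the size of the universe.

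\item[(2)] No admissible rule on at least $25$ candidates is Pareto efficient (Theorem~\ref{pareto}). Each of the assumptions is needed.

\item[(3)] Yang's hardness results for control by adding candidates and for possible winners hold for every polynomial-time admissible rule on an unbounded universe (Corollary~\ref{hard}).

\item[(4)] Yang's question has a negative answer for deterministic procedures, both for TSMR and for all admissible rules (Theorems~\ref{query} and~\ref{comm}; see Table~\ref{tab}). Even if each round may put an arbitrary yes/no question to each voter, $\Omega(m\log m)$ rounds are needed.
\end{enumerate}

\begin{table}[ht]
\caption{Worst-case cost of deterministically finding the winner among $m$ candidates, for odd $n$. Our results are in bold. The last row refers to a suitable set of $m$ candidates in a universe of at least $21m$.}
\label{tab}
\centering\small
\begin{tabular}{lll}\toprule
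& pairwise votes ($n\ge5$) & bits ($n\ge3$, $m$ large)\\\midrule
amendment & $m-1$ & $O(nm)$\\
successive & not applicable & $O(nm)$\\
TSMR & $\boldsymbol{m(m-1)/2}$ (Thm.~\ref{query}) & $\boldsymbol{\Theta(nm\log m)}$ (Thm.~\ref{comm})\\
every admissible rule & $\boldsymbol{m(m-1)/2}$ (Thm.~\ref{query}) & $\boldsymbol{\Theta(nm\log m)}$ (Thm.~\ref{comm})\\\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
The closest result is the characterization of TSMR by Horan and Sprumont~\cite{HS}. They consider rules whose input is the majority relation. Besides expansion consistency and independence of irrelevant alternatives, they assume weak WARP and an axiom on preference reversals. Weak WARP is what supplies the two stages: by a theorem of Manzini and Mariotti~\cite{MM}, it characterizes two-stage choice when combined with expansion consistency. We drop weak WARP, the reversal axiom, and the restriction to the majority relation. Their characterization is exact, whereas ours has exceptions, and Section~\ref{exceptions} shows that such exceptions do occur. Reading the two stages off choices from three-element cycles is a familiar idea in this literature; see Dutta and Horan~\cite{DH}.

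Other work on expansion consistency in voting mostly concerns set-valued rules. Moulin~\cite{Moulin} used it to characterize the uncovered set, and Brandt and Dong~\cite{BD} studied it through local rationalizability. Holliday, Norman, Pacuit, and Zahedian~\cite{HNPZ} showed that it conflicts with weak forms of resoluteness under anonymity and neutrality. They glue Condorcet cycles along an arc, as we do in Lemma~\ref{glue}. Their theorems need neutrality and so do not cover TSMR.

The communication complexity of voting rules was introduced by Conitzer and Sandholm~\cite{CS}; see~\cite{PDL} for recent progress. Maiti and Dey~\cite{MD} proved query lower bounds for several specific tournament solutions. Our bounds apply to a whole axiomatically defined class.

\subsection{Organization}
Section~\ref{pre} gives the definitions, and Section~\ref{structure} proves the structure theorem. Section~\ref{conseq} treats Pareto efficiency and control, Section~\ref{lower} treats implementation, and Section~\ref{con} concludes. The proof of one counting lemma, marked with~$\bigstar$, is in the appendix.

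\section{Preliminaries}\label{pre}
We write $[i]=\{1,\dots,i\}$ and $\log=\log_2$.

\subsection{Elections}
Fix a finite universe $X$ of candidates and an odd number $n=2h+1\ge3$ of voters. An \emph{election} $(C,V)$ consists of a nonempty set $C\subseteq X$ and a multiset $V$ of $n$ votes, each a linear order on $C$. Votes are written from best to worst. For $C'\subseteq C$, we write $(C',V)$ for the restriction to $C'$.

Candidate $a$ \emph{beats} $b$, written $a\to b$, if more than $h$ votes rank $a$ above $b$. The \emph{dissent} of the arc $a\to b$ is the number of votes ranking $b$ above $a$. If the dissent is $0$, the arc is \emph{unanimous} and $a$ \emph{dominates} $b$. Since two majorities intersect, $a\to b\to c$ implies that some vote ranks $a$ above $b$ above $c$.

\subsection{Voting Rules}
A \emph{rule} $f$ assigns a winner $f(C,V)\in C$ to every election. Rules are thus resolute and anonymous by definition, and ignore candidates outside $C$. A rule is \emph{admissible} if it satisfies:
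\begin{enumerate}
\item[(M)] If $a\to b$, then $f(\{a,b\},V)=a$.
\item[(E)] If $f(A,V)=f(B,V)=a$ in an election $(A\cup B,V)$, then $f(A\cup B,V)=a$.
\end{enumerate}
We use these axioms constantly in two forms. A candidate who wins restrictions that together cover $C$ wins $(C,V)$. And the winner of an election still wins after we insert new candidates whom she beats.

An \emph{agenda} $\rhd$ is a linear order on a set of candidates; $a\rhd b$ means that $a$ precedes $b$. The \emph{distance} between two candidates is the difference of their positions. A candidate is a \emph{source} in an election if no predecessor beats her, and the \emph{TSMR winner} is the last source. For a fixed agenda on $X$, TSMR is admissible~\cite{HS}.

\subsection{Procedures}
Fix a set $C$ of candidates. A \emph{pairwise procedure} repeatedly selects a pair from $C$, learns its exact tally, and finally names the winner. A \emph{protocol} is a finite binary tree. At each inner node a specified voter announces a bit that depends on her vote, and each leaf names the winner. Both are deterministic and adaptive, and their cost is the worst-case number of tallies or bits.

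\section{The Structure of Admissible Rules}\label{structure}
In TSMR, a victory eliminates the loser exactly when it points forward in the agenda. The next definition relaxes this for nearby candidates only.

\begin{definition}
A \emph{labeled agenda} on $Y\subseteq X$ is an agenda $\rhd$ on $Y$ with a label, \emph{strong} or \emph{weak}, on each triple $(a,b,t)$ with distinct $a,b\in Y$ and $t\in[h]$. Whenever $a$ and $b$ are at distance at least $6$, we require that $(a,b,t)$ is strong if and only if $a\rhd b$.

In an election, an arc $a\to b$ with dissent $t\ge1$ has the label of $(a,b,t)$. Unanimous arcs have no label. The \emph{shortlist} is the set of candidates with no incoming strong arc.
\end{definition}

\begin{theorem}\label{main}
For every admissible rule $f$ there are a set $Y\subseteq X$ with $|X\setminus Y|\le12$ and a labeled agenda on $Y$ such that the following hold in every election $(C,V)$ with $C\subseteq Y$.
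\begin{enumerate}
\item[(1)] Some member $w$ of the shortlist beats all its other members.
\item[(2)] If no candidate of $C$ at distance at most $20$ from $w$ dominates $w$, then $f(C,V)=w$.
\end{enumerate}
\end{theorem}

Fix an admissible rule $f$. We first extract the labels and the agenda from elections with three candidates. We then show that they determine the winner on a family of larger elections, called ladders, which suffice to cover any election.

\subsection{Triangles}
A \emph{triangle} $(a,b,c)$ is an election on $\{a,b,c\}$ with $a\to b\to c\to a$. Its \emph{type} $(t_1,t_2,t_3)$ lists the dissents of these three arcs. No arc of a triangle is unanimous. We say that the triangle lies \emph{over} $(a,b,t_1)$, with \emph{apex} $c$. It also lies over $(b,c,t_2)$ and $(c,a,t_3)$.

A triangle is \emph{pure} if it consists of $t_1$ votes $bca$, $t_2$ votes $cab$, and $t_3$ votes $abc$. Pure triangles exist for all $t_1,t_2,t_3\in[h]$ with sum $n$. Also, for each $t\in[h]$ there is a triangle of type $(t,h,h)$: take one vote $bca$, $h-t+1$ copies each of $cab$ and $abc$, and $t-1$ pairs of opposite votes.

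\begin{lemma}\label{glue}
Consider two triangles over $(a,b,t)$ with different apexes, at least one of them pure. It is impossible that one is won by its apex and the other by $b$.
\end{lemma}
\begin{proof}
Suppose that $c$ wins the triangle $(a,b,c)$ and $b$ wins the triangle $(a,b,d)$. Match their votes so that matched votes agree on $\{a,b\}$. Merge each matched pair into a vote on $\{a,b,c,d\}$, placing $c$ above $d$ whenever there is a choice. Thus $d$ is above $c$ only if $a$ or $b$ lies between them.

If the first triangle is pure, its votes are $abc$, $bca$, and $cab$, so every merged vote with $d$ above $c$ has $d$ above $b$. If the second is pure, its votes are $abd$, $bda$, and $dab$, so every merged vote with $d$ above $c$ has $a$ above $c$. Since $b\to d$ and $c\to a$, in both cases these votes form a minority. Hence $c\to d$.

Now $c$ wins $\{a,b,c\}$ and beats $d$, while $b$ wins $\{a,b,d\}$ and beats $c$. So both win the merged election, a contradiction.
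\end{proof}

Call $(a,b,t)$ \emph{strong} if two pure triangles over it, with different apexes, are won by their apexes. Call it \emph{weak} if two pure triangles over it, with different apexes, are won by $b$. By Lemma~\ref{glue}, $b$ wins no triangle over a strong triple $(a,b,t)$, and the apex wins no triangle over a weak one. In particular, no triple has both labels.

\begin{lemma}\label{labels}
There is a set $X'\subseteq X$ with $|X\setminus X'|\le4$ such that every triple $(a,b,t)$ with $a,b\in X'$ is labeled. Every triangle within $X'$ has both a strong and a weak arc. If $a\to b$ is strong and $b\to c$ is weak in such a triangle, then $c$ wins it.
\end{lemma}
\begin{proof}
Let $e=(a,b,t)$ be unlabeled. Among the pure triangles over $e$, those won by the apex all have the same apex, and so do those won by $b$. If both kinds occur, the two apexes coincide by Lemma~\ref{glue}. So there is at most one candidate, called \emph{special} for $e$, that is the apex of a pure triangle over $e$ not won by $a$.

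Let $e'=(a',b',t')$ be unlabeled and share no candidate with $e$. We claim that
\begin{equation}\label{special}
a'\text{ is special for }e\qquad\text{or}\qquad b\text{ is special for }e'.
\end{equation}
Otherwise $a$ wins the pure triangle $(a,b,a')$ of type $(t,h,h+1-t)$, and $a'$ wins the pure triangle $(a',b',b)$ of type $(t',h+1-t',h)$. Both lie over $(b,a',h)$, with apexes $a$ and $b'$. The first is won by its apex and the second by $a'$, contradicting Lemma~\ref{glue}.

Three pairwise disjoint unlabeled triples would give six instances of~\eqref{special}, one for each ordered pair. There are at most three special candidates, and each satisfies at most one instance. So a maximal family of pairwise disjoint unlabeled triples has at most two members. Removing their candidates leaves the required set $X'$.

In a triangle within $X'$, the arc opposite the winner is not weak, so it is strong. The arc entering the winner is not strong, so it is weak. Finally, if $a\to b$ is strong then $b$ does not win, and if $b\to c$ is weak then $a$ does not win.
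\end{proof}

\subsection{Recovering the Agenda}
\begin{lemma}\label{agenda}
There is an agenda on $X'$ that forms a labeled agenda with the above labels.
\end{lemma}
\begin{proof}
Abbreviate $(a,b,h)$ to $ab$. Applying Lemma~\ref{labels} to triangles of type $(t,h,h)$ gives, for all distinct $a,b,c\in X'$ and all $t\in[h]$:
\begin{equation}\label{mixed}
(a,b,t),\ bc,\ ca\quad\text{do not all have the same label.}
\end{equation}
Write $a\prec b$ if $ab$ is strong and $ba$ is weak. If $a\prec b\prec c$, then~\eqref{mixed} makes $ca$ weak and $ac$ strong. So $\prec$ is a strict partial order. Let $\rhd$ be a linear extension of it, with $a\rhd b$ whenever $a\prec b$.

Say that $a$ and $b$ are \emph{strongly tied} if $ab$ and $ba$ are both strong, and \emph{weakly tied} if both are weak. By~\eqref{mixed}, two candidates strongly tied to $a$ are weakly tied to each other. Three such candidates would therefore violate~\eqref{mixed}. So each candidate is strongly tied to at most two others, and symmetrically weakly tied to at most two others.

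Let $a\rhd b$ be at distance at least $6$, and consider five candidates $c$ between them. If $ca$ is strong, then $c$ is strongly tied to $a$, because $c\not\prec a$. If $bc$ is strong, then $c$ is strongly tied to $b$. So for one of the five, both $bc$ and $ca$ are weak, and~\eqref{mixed} makes $(a,b,t)$ strong for every $t$. In the same way, for one of the five both $ac$ and $cb$ are strong, which makes $(b,a,t)$ weak for every $t$.
\end{proof}

Number the positions of this agenda $1,2,\dots$. Let $Y$ consist of the candidates in positions $9$ and later, so $|X\setminus Y|\le12$. We may assume $Y\ne\emptyset$. Call the first three candidates \emph{spares}. Every non-unanimous arc from a spare to $Y$ is strong, and no arc from $Y$ to a spare is strong.

\subsection{Ladders}
\begin{definition}
A \emph{ladder} $(z_0,\dots,z_k)$ of length $k\ge1$ is an election on distinct candidates $z_0,\dots,z_k\in X'$ in which $z_0\to z_1$ and, for every $i$ with $2\le i\le k$:
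\begin{itemize}
\item $z_i\in Y$, and $z_{i-1}\to z_i$ is a strong arc;
\item $z_i\to z_0$, and this arc is not strong.
\end{itemize}
The ladder is \emph{safe} if no $z_i$ at distance at most $20$ from $z_0$ dominates $z_0$. It is \emph{firm} if $z_1\in Y$ and $z_0\to z_1$ is strong.
\end{definition}

The next observation is immediate from the definition.

\begin{observation}\label{path}
Consider an election within $X'$ that contains a path $x_1\to\dots\to x_q$ of strong arcs with $x_2,\dots,x_q\in Y$. Let $v$ be an undominated spare, not on the path, that beats $x_1$. For $i\in[q]$, let $\ell\le i$ be the largest index with $v\to x_\ell$. Then $(v,x_\ell,\dots,x_i)$ is a safe ladder.
\end{observation}

We will enlarge elections in two ways. Suppose that we are given a candidate $x$, a new candidate $v$, and at most two \emph{marked} votes. Choose $h+1$ votes that include the marked ones.
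\begin{itemize}
\item To \emph{insert $v$ below $x$}, put $v$ immediately after $x$ in the chosen votes and first in the other $h$. Then $x\to v$, nobody dominates $v$, and $v$ beats everyone who is below $x$ in some marked vote.
\item To \emph{insert $v$ above $x$}, put $v$ immediately before $x$ in the chosen votes and last in the other $h$. Then $v\to x$ with dissent $h$, and $v$ is beaten by everyone who is above $x$ in some marked vote.
\end{itemize}

\begin{lemma}\label{ladder}
Every safe or firm ladder $(z_0,\dots,z_k)$ is won by $z_0$.
\end{lemma}
\begin{proof}
We use induction on $k$. The case $k=1$ is (M). For $k=2$ the ladder is a triangle in which $z_1\to z_2$ is strong and $z_2\to z_0$ is weak, so Lemma~\ref{labels} applies. Let $k\ge3$. Note that some spare always lies outside a ladder, since only $z_0$ and $z_1$ can be spares.

\medskip\noindent\emph{Step 1. No ladder of length $k$ is won by $z_j$ with $j\ge2$.}
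Suppose that $z_j$ wins. Since $z_j\to z_0\to z_1$, some vote ranks $z_j$ above both $z_0$ and $z_1$. Let $\ell=j+1$ if $j<k$, and $\ell=k-1$ if $j=k$. Then $\ell\ge2$, and some vote ranks $z_j$ above $z_\ell$, because strong arcs are not unanimous. Mark these two votes and insert an unused spare $v$ below $z_j$. Then $z_j$ wins the enlarged election, and $v$ beats $z_0$, $z_1$, and $z_\ell$.

Apply Observation~\ref{path} to $z_1\to\dots\to z_k$. It covers this path by safe ladders starting at $v$. They are shorter than $k$, because $v$ beats $z_\ell$ and $\ell\ge2$. By induction $v$ wins all of them. As $v$ also beats $z_0$, it wins the enlarged election, a contradiction.

\medskip\noindent\emph{Step 2. Every firm ladder of length $k$ is won by $z_0$.}
Otherwise $z_1$ wins, by Step~1. Since $z_1\to z_2\to z_0$, some vote ranks $z_1$ above both $z_2$ and $z_0$. Mark it and insert an unused spare $v$ below $z_1$. Then $z_1$ still wins, and $v$ beats $z_0$ and $z_2$. Observation~\ref{path}, applied to $z_0\to\dots\to z_k$, covers the election by safe ladders starting at $v$, of length at most $\max\{2,k-1\}<k$. So $v$ wins too, a contradiction.

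\medskip
It remains to rule out a safe ladder of length $k$ won by $z_1$. Suppose that there is one.

\medskip\noindent\emph{Step 3. We may assume that $z_1$ is an undominated spare.}
Take a vote ranking $z_0$ above $z_1$ above $z_2$. Put an unused spare $v$ immediately after $z_1$ in this vote, first in $h$ other votes, and last in the remaining $h$. Then $z_0\to v$ and $z_1\to v$, and $v\to z_2$ with dissent $h$. So $(z_0,v,z_2,\dots,z_k)$ is a safe ladder, and $z_1$ wins the enlarged election. If $z_0$ won the new ladder, it would also win the enlarged election, since it beats $z_1$. By Step~1, the new ladder is therefore won by $v$. Replace the old ladder by the new one.

\medskip\noindent\emph{Step 4. All of $z_3,\dots,z_k$ dominate $z_0$.}
Suppose that some vote ranks $z_0$ above $z_\ell$, where $\ell\ge3$. By Step~3, some vote ranks $z_1$ above $z_\ell$. Mark these two votes and insert an unused spare $v$ above $z_\ell$. Both $z_0$ and $z_1$ beat $v$, and $v\to z_\ell$ is strong. Hence
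\[
(z_0,z_1,\dots,z_{\ell-1})\quad\text{and}\quad(z_0,v,z_\ell,\dots,z_k)
\]
are safe ladders shorter than $k$. By induction, $z_0$ wins the enlarged election. So does $z_1$, a contradiction.

\medskip\noindent\emph{Step 5. The final contradiction.}
By Step~4 and safety, $z_3,\dots,z_k$ are all at distance more than $20$ from $z_0$. Suppose that $z_3$ precedes $z_0$. Since $z_2\to z_3$ is strong, $z_2$ is at most five positions after $z_3$, and so at least $16$ positions before $z_0$. The arc $z_2\to z_0$ lies in a triangle and is not unanimous, so it is strong. This contradicts the definition of a ladder.

Thus, if $z_0$ is in position $p$, then $z_3$ is in position $p+21$ or later. The positions $p+8$, $p+9$, $p+14$, $p+15$ hold members of $Y$, and the only one of these that can be in the ladder is $z_2$. So we can pick candidates $v,v'$ outside the ladder, in positions $(p+8,p+14)$ or $(p+9,p+15)$. In every vote, put $v$ immediately after $z_1$ and $v'$ immediately after $z_2$. Then $z_1$ beats both, so it wins the enlarged election.

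Now $(z_0,v,v')$ is a triangle, and $v'\to z_3$ has the same dissent as $z_2\to z_3$. The arcs $z_0\to v\to v'\to z_3$ are therefore non-unanimous. Each points forward by at least six positions, so each is strong, while $v'\to z_0$ is weak. Hence $(z_0,v,v',z_3,\dots,z_k)$ is a firm ladder, which $z_0$ wins by Step~2. Since $z_0$ also wins $(z_0,z_1,z_2)$, it wins the enlarged election, a contradiction.
\end{proof}

\subsection{From Ladders to All Elections}
\begin{proof}[Proof of Theorem~\ref{main}]
Let $(C,V)$ be an election with $C\subseteq Y$. We first show that its strong arcs form no cycle. Suppose that $x_1\to\dots\to x_q\to x_1$ is one. Restrict the election to the cycle, and number it so that $x_q$ wins. Mark a vote ranking $x_q$ above $x_1$, and insert a spare $v$ below $x_q$. Then $x_q$ still wins. But $v$ beats $x_1$, so $v$ wins by Observation~\ref{path} and Lemma~\ref{ladder}, a contradiction.

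The shortlist is therefore nonempty. It contains no triangle, since every triangle has a strong arc. A tournament without triangles is transitive, which proves~(1).

For (2), let $x\in C$ beat $w$. Then $x$ is not shortlisted, so it has an incoming strong arc, and the tail of this arc is not $w$. If that tail also beats $w$, repeat the argument. As strong arcs form no cycle, we eventually reach a candidate beaten by $w$. No arc into $w$ is strong, so we have found a ladder $(w,z_1,\dots,z_k)$ with $z_k=x$. It is safe by the hypothesis of~(2), so $w$ wins it. These ladders, together with the pairs in which $w$ beats the other candidate, cover $C$. Hence $f(C,V)=w$.
\end{proof}

Call $C\subseteq Y$ \emph{spread} if any two of its members are at distance more than $20$.

\begin{corollary}\label{spread}
In every election on a spread set, $f$ elects the TSMR winner with respect to~$\rhd$.
\end{corollary}
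\begin{proof}
Theorem~\ref{main} shows that $f$ elects $w$. On a spread set, the strong arcs are exactly the non-unanimous forward arcs. Suppose that a predecessor beats $w$, and let $y$ be the earliest one. Since $w$ is shortlisted, $y$ dominates $w$. Since $y$ beats $w$, it is not shortlisted, so a predecessor $y'$ of $y$ beats $y$. Then $y'$ beats $w$, contradicting the choice of $y$. So $w$ is a source. Every other source is shortlisted, hence beaten by $w$, and hence precedes $w$.
\end{proof}

Thus $Y$ splits into $21$ classes on each of which $f$ is exactly TSMR. A spread set of size $m$ exists whenever $|X|\ge21m$. Moreover, a uniformly random $m$-subset of $X$ is spread with probability $1-O(m^2/|X|)$.

\subsection{Remarks on the Exceptions}\label{exceptions}
We have not optimized the constants, but each kind of exception in Theorem~\ref{main} reflects actual admissible rules. Fix an agenda on $X$.

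\emph{Omitted candidates.} Let $H$ be the first three candidates, and let $g$ be any Condorcet consistent rule on $H$. Elect the TSMR winner if it lies outside $H$, and $g(C\cap H,V)$ otherwise. This rule is admissible. For $n\ge5$, its choice from a triangle on $H$ need not even be determined by the pairwise tallies.

\emph{Nearby labels.} Split the agenda into consecutive pairs, let the order within each pair depend arbitrarily on that pair's tally, and apply TSMR. This rule is admissible.

\emph{Nearby domination.} Split the agenda into consecutive triples $u\rhd z\rhd x$. In the first stage of TSMR, also discard $u$ whenever $x$ is present and dominates $u$. Eliminations cannot cycle, because triangles have no unanimous arc, and the rule is admissible. It agrees with TSMR on all triangles. It disagrees with TSMR on the election in the next proof, with $(z_0,z_2,z_3)=(u,z,x)$ and $z_1\rhd u$.

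\section{Pareto Efficiency and Control}\label{conseq}
A rule is \emph{Pareto efficient} if it never elects a dominated candidate. TSMR is not, and the defect cannot be repaired.

\begin{theorem}\label{pareto}
If $|X|\ge25$, then no admissible rule is Pareto efficient.
\end{theorem}
\begin{proof}
We have $|X'|\ge21$. Let $z_0,z_1,z_2,z_3$ be the candidates in positions $3,9,15,21$ of the agenda of Lemma~\ref{agenda}. Take
\[
h\text{ votes }z_3\,z_0\,z_1\,z_2,\qquad h\text{ votes }z_2\,z_3\,z_0\,z_1,\qquad\text{one vote }z_1\,z_2\,z_3\,z_0.
\]
The arcs $z_0\to z_1\to z_2\to z_3$ are strong, $z_2\to z_0$ is weak, and $z_3\to z_0$ is unanimous. This is a firm ladder, so the dominated candidate $z_0$ wins by Lemma~\ref{ladder}.
\end{proof}

Dropping any one assumption allows Pareto efficiency. Without anonymity, use TSMR with the first voter's ranking as the agenda. Without resoluteness, use the uncovered set. Without (M), elect the first undominated candidate in a fixed order. Without (E), use Copeland's rule with fixed tie-breaking.

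We turn to two problems studied in~\cite{Yang}. \textsc{CCAC} asks whether adding at most $k$ candidates from a given pool can make a distinguished candidate win. \textsc{Possible Winner} asks whether given partial votes can be completed so that she wins. For TSMR with a complete agenda, the first is \textsf{W[2]}-hard with respect to $k$ and the second is \textsf{NP}-hard~\cite[Theorems~9 and~15]{Yang}.

\begin{corollary}\label{hard}
Let $f$ be a polynomial-time rule on the universe $\mathbb N$ that is admissible for every odd $n\ge3$ and every finite set of candidates. Then \textsc{CCAC} for $f$ is \textsf{W[2]}-hard with respect to $k$, and \textsc{Possible Winner} for $f$ is \textsf{NP}-hard.
\end{corollary}
\begin{proof}
Yang's reduction for \textsc{Possible Winner} produces an odd number of votes. The reduction for \textsc{CCAC} only prescribes majority arcs, which can be realized with an odd number of votes by adding one vote to McGarvey's construction~\cite{McG}.

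Take such an instance, with $m$ candidates in total and $n$ votes, and put $X=[21m]$. Evaluating $f$ on the $O(m^3n^2)$ pure triangles yields the labels, the set $X'$, and the agenda in polynomial time. Map the candidates of the instance to a spread set, preserving the agenda order. By Corollary~\ref{spread}, $f$ agrees with TSMR on every subset of these candidates and for all votes. So the answer is unchanged.
\end{proof}

\section{Lower Bounds for Implementation}\label{lower}
By Corollary~\ref{spread}, it suffices to prove each bound of this section for TSMR.

\subsection{Pairwise Votes}
\begin{theorem}\label{query}
Every pairwise procedure for TSMR on $m$ candidates has cost $m(m-1)/2$ or more if $n\ge5$, and $\lfloor m^2/4\rfloor$ or more if $n=3$. If $|X|\ge21m$, the same holds for every admissible rule on some set of $m$ candidates.
\end{theorem}
\begin{proof}
For $n\ge5$, let $\Pi(b)$ be the set of all predecessors of $b$. For $n=3$, let $\Pi(b)$ be empty for the first $\lfloor m/2\rfloor$ candidates, and let it consist of those candidates for every other $b$.

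Let $F$ be any set of pairs $(a,b)$ with $a\in\Pi(b)$ in which each $b$ occurs as the second entry at most once. We claim that some election has all tallies equal to $(h+1):h$ and has exactly the pairs of $F$ as its forward arcs. We use the standard realization of star forests by two votes (see~\cite{Bach}). If disjoint out-stars, possibly trivial, have centers $c_i$ and leaf sequences $S_i$ and cover all candidates, then the votes
\[
c_1\,S_1\cdots c_q\,S_q\qquad\text{and}\qquad c_q\,\overleftarrow{S_q}\cdots c_1\,\overleftarrow{S_1}
\]
agree exactly on the arcs of the stars. Here $\overleftarrow S$ is the reverse of $S$. For $n=3$, $F$ is one such star forest. For $n\ge5$, it is a forest, and splits into two star forests according to the parity of the depth of an arc's tail. Adding one vote that reverses the agenda, and padding with pairs of opposite votes, proves the claim.

Now answer the queries as follows. For $a\rhd b$, report that $b$ wins by one vote, unless $a$ is the last member of $\Pi(b)$ to be compared with $b$. In that case report that $a$ wins by one vote.

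Suppose that the procedure stops before comparing some $b$ with all of $\Pi(b)$. The answers are consistent with a set $F$ that gives an incoming arc to every $c$ with $\Pi(c)\ne\emptyset$. They are also consistent with the same set minus the arc into $b$. Candidate $b$ loses in the first case and wins in the second. So the procedure must make $\sum_b|\Pi(b)|$ queries.
\end{proof}

\subsection{Arbitrary Questions}
A TSMR winner can be certified with $O(nm+m\log m)$ bits: name an eliminator for each later candidate, and list the voters' opinions on $m-1$ pairs. So fooling sets, the usual tool in this area~\cite{CS,PDL}, cannot prove the next theorem for growing $n$. For few voters we use the rank method~\cite{MS} with the following lemma. For many voters we use an adversary whose potential function is in the spirit of Raz and McKenzie~\cite{RM}.

\begin{lemma}[$\bigstar$]\label{count}
Let $Z$ be a set of sufficiently large size $k$, and let $1\le r\le4k$. There are linear orders $L_1,\dots,L_r$ on $Z$ such that the vector $\sum_{i=1}^r\mathbf 1_{P_i}$ takes at least $k^{r/50}$ values as each $P_i$ ranges over the initial segments of $L_i$.
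\end{lemma}

\begin{theorem}\label{comm}
For all sufficiently large $m$ and all odd $n\ge3$, the least cost of a protocol for TSMR on $m$ candidates is $\Theta(nm\log m)$, with absolute constants. If $|X|\ge21m$, the same holds for every admissible rule on some set of $m$ candidates.
\end{theorem}
\begin{proof}
Sending all votes gives the upper bound. For the lower bound we may assume $m=2k$, since an extra candidate who is first in the agenda and last in all votes changes nothing. Let $Z$ be the first $k$ candidates of the agenda and $W$ the last $k$. Put $r=\lceil h/2\rceil\ge n/6$, and fix linear orders $L_1,\dots,L_r$ on $Z$.

We create $r$ pairs of \emph{variable} votes and $n-2r$ \emph{fixed} votes.
\begin{itemize}
\item The first voter of pair $i$ holds an initial segment $P_{i,y}$ of $L_i$ for each $y\in W$. She ranks $Z$ by $L_i$, and the members of $Z$ above $y$ are exactly those in $P_{i,y}$.
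\item The second voter holds an initial segment $Q_{i,y}$ of $L_i$ for each $y\in W$. She ranks $Z$ by the reverse of $L_i$, and the members of $Z$ above $y$ are exactly those outside $Q_{i,y}$.
\item There are $h-r+1$ fixed votes with $W$ above $Z$, and $h-r$ with $Z$ above $W$. All of them rank $W$ in reverse agenda order.
\end{itemize}
Remaining ties are broken by the agenda. Counting votes shows that $z\in Z$ beats $y\in W$ if and only if
\begin{equation}\label{block}
|\{i:z\in P_{i,y}\}|>|\{i:z\in Q_{i,y}\}|.
\end{equation}
Call $y$ \emph{blocked} if this holds for some $z$.

The winner is in $Z$ if and only if every $y\in W$ is blocked. Indeed, blocked candidates are not sources. Conversely, let $y$ be the earliest unblocked member of $W$. If an earlier $y'\in W$ beat $y$, then all $2r\le h+1$ variable votes would rank $y'$ above $y$, and $y'$ would be unblocked too. So $y$ is a source, and the winner is in $W$.

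\medskip\noindent\emph{Case 1: $r\le4k$.}
Take the orders of Lemma~\ref{count}, and fix $K\ge k^{r/50}$ tuples of initial segments with distinct sums. Restrict each $(P_{i,y})_i$ and each $(Q_{i,y})_i$ to these tuples. Let $N$ be the $K\times K$ matrix that has entry $1$ when $y$ is blocked and $0$ otherwise. By~\eqref{block}, its zeros are the pairs whose first sum is coordinatewise at most the second. In a suitable order, the all-ones matrix minus $N$ is thus triangular with unit diagonal. So $N$ has rank at least $K-1$.

Index rows by the inputs of all first voters and columns by those of all second voters. The matrix of the event that the winner is in $Z$ is then $N^{\otimes k}$. A protocol of cost $\beta$ writes it as a sum of at most $2^\beta$ matrices of rank one. Hence $\beta\ge k\log(K-1)=\Omega(rk\log k)$.

\medskip\noindent\emph{Case 2: $r>4k$.}
Let every $L_i$ be $(z_1,\dots,z_k)$. Identify a nonempty initial segment with its length, so that each variable voter holds a vector in $[k]^W$.

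An adversary walks down the protocol tree. Each $y\in W$ is either \emph{live}, or \emph{dead} with a threshold $s_y\in[k]$. The \emph{view} of $u\in[k]^W$ records $u_y$ for each live $y$, and only whether $u_y\ge s_y$ for each dead $y$. Two vectors are \emph{$y$-twins} if their views differ exactly in coordinate $y$. Each pair $i$ is either \emph{active}, with a nonempty set $D_i\subseteq[k]^W$, or \emph{frozen}, with a fixed vector for each of its voters. The adversary keeps an injection $\iota:W\to[r]$ and two invariants.
\begin{enumerate}
\item[(I1)] The current node is reached whenever the frozen pairs hold their vectors and the two voters of each active pair $i$ hold arbitrary vectors from $D_i$.
\item[(I2)] The frozen pairs are the pairs $\iota(y)$ with $y$ dead. Such a pair holds $y$-twins $p,q$, in this order, with $p_y\ge s_y>q_y$. For live $y$, the set $D_{\iota(y)}$ contains $y$-twins.
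\end{enumerate}
Initially every $y$ is live, $D_i=[k]^W$, and $\iota$ is arbitrary.

While some $y$ is live, the current node is not a leaf. To see this, first give the two voters of each active pair equal vectors. By~\eqref{block}, every live $y$ is then unblocked. Next, for each live $y$, give pair $\iota(y)$ its $y$-twins instead, with the larger $y$-entry going to the first voter. Then every member of $W$ is blocked. Both inputs reach the current node, and their winners differ.

If the next speaker is fixed or frozen, the adversary follows her bit. Otherwise she belongs to an active pair $i$. Call a pair \emph{free} if it is outside the image of $\iota$.
\begin{itemize}
\item If $i$ is free, split $D_i$ according to the speaker's bit. Keep a part that retains at least half of the distinct views, and follow that bit.
\item If $i=\iota(y)$ and the set of some free pair contains $y$-twins, redefine $\iota(y)$ to be that pair. Now $i$ is free; proceed as above.
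\item Otherwise $i=\iota(y)$ and no free pair has $y$-twins. Freeze $i$ at $y$-twins $p,q\in D_i$ with $p_y>q_y$, declare $y$ dead with $s_y=p_y$, and follow the speaker's bit.
\end{itemize}
The invariants are preserved. In particular, twins for another coordinate agree in a live coordinate $y$, so they remain twins when $y$ dies. The walk therefore continues until all of $W$ is dead.

Let $\Phi$ be the sum, over the active pairs $i$, of the logarithm of the number of distinct views in $D_i$. Initially $\Phi=rk\log k$, and at the end $\Phi\le rk$. Each split lowers $\Phi$ by at most $1$. When $y$ dies, the free pairs lose no views, because they have no $y$-twins. The newly frozen pair contributes a loss of at most $k\log k$, and each of the at most $k-1$ other active pairs in the image of $\iota$ loses at most $\log k$. So the $k$ deaths cost at most $2k^2\log k$ in total. The number of bits sent is therefore at least
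\[
rk\log k-rk-2k^2\log k\ \ge\ rk\left(\tfrac12\log k-1\right).
\]
In both cases the cost is $\Omega(nm\log m)$.
\end{proof}

A round in which every voter answers one yes/no question yields $n$ bits. So any deterministic implementation by such rounds needs $\Omega(m\log m)$ of them, whatever the questions are.

\section{Conclusion}\label{con}
For odd electorates, an anonymous and resolute rule that respects majorities on pairs can be expansion consistent only by being TSMR, up to a bounded set of candidates and local changes to the agenda. On large universes, the agenda, the failure of Pareto efficiency, and the high cost of elicitation thus all follow from the axiom. A legislature that wants a procedure with linearly many rounds has to give up expansion consistency or one of the other assumptions.

Three questions remain open. The first is to classify the rules without anonymity. One voter's ranking can then serve as the agenda, and we do not know whether Pareto efficiency forces such a privileged voter. The second is to treat even electorates, where ties must be broken. The third is to find the smallest universe for which Theorem~\ref{pareto} holds.

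\section*{Appendix: Proof of Lemma~\ref{count}}
We first recall a standard bound. Let $S$ be a sum of independent variables, each a Bernoulli variable or the negative of one, with total variance $\nu>0$. A summand with parameter $\rho$ has a characteristic function of modulus
\[
\bigl(1-4\rho(1-\rho)\sin^2(\theta/2)\bigr)^{1/2}\le\exp\bigl(-2\rho(1-\rho)\theta^2/\pi^2\bigr)\qquad(|\theta|\le\pi).
\]
Fourier inversion gives $\Pr[S=0]\le\frac1{2\pi}\int_{\mathbb R}e^{-2\nu\theta^2/\pi^2}\,d\theta\le\nu^{-1/2}$.

Let $s=\lfloor k^{1/4}\rfloor$. Choose $\lambda_i(z)\in[2s]$ independently and uniformly for all $i\in[r]$ and $z\in Z$, and let $L_i$ sort $Z$ by $\lambda_i$. For $p\in[s]^r$, let $\sigma(p)$ be the sum of the indicator vectors of the initial segments $\{z:\lambda_i(z)\le p_i\}$.

Draw $p,p'\in[s]^r$ independently and uniformly. They agree in more than $r/2$ positions with probability at most $2^rs^{-r/2}\le k^{-r/10}$, for large $k$. Now fix $p,p'$ that differ in at least $r/2$ positions. The $k$ coordinates of $\sigma(p)-\sigma(p')$ are independent. Each is a sum as above, with at least $r/2$ summands whose parameters lie in $[1/(2s),1/2]$. So each coordinate vanishes with probability at most
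\[
\min\Bigl\{1-\frac1{2s},\ \sqrt{8s/r}\Bigr\}.
\]
If $r\le\sqrt k$, the first bound gives $\Pr[\sigma(p)=\sigma(p')]\le e^{-k^{3/4}/2}\le k^{-r}$. If $\sqrt k<r\le4k$, the second gives $\Pr[\sigma(p)=\sigma(p')]\le(8k^{-1/4})^{k/2}\le k^{-r/40}$. Both estimates hold for large $k$.

Overall, $\sigma(p)=\sigma(p')$ has probability at most $2k^{-r/40}\le k^{-r/50}$. Fix values $\lambda_i(z)$ for which this bound holds over the choice of $p$ and $p'$ alone. Two independent samples from a distribution on $K$ values coincide with probability at least $1/K$. Hence $\sigma$ takes at least $k^{r/50}$ values.\qed

\end{document}
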